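# The Price of Shift Invariance: Channel Bounds for Linear Discriminative Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convolutional ReduNet aims to map each class of signals, with all its shifts, into its own linear subspace. We determine how many output channels this goal requires of any continuous shift-equivariant map with unit-norm features, whatever its depth. For $k$ classes of $s$-sparse convolutional signals of length $N\ge s$, at least $2ks/(3N+2s)$ channels are necessary. If the dictionary is identifiable, $\lceil 2ks/N\rceil$ suffice. Both leading constants are optimal, and we give the exact answer when $N$ is prime or $s$ divides $N$. For compact aperiodic classes of unrestricted complexity, the worst-case number of channels is exactly $\lceil 2kq/(N+q)\rceil$, where $q$ is the largest prime power dividing the number $N$ of grid points. Finally, for one-dimensional signals we give conditions under which a narrow Lipschitz network must fail on an explicit fraction of random sparse inputs. For odd prime lengths, the exponent of the Lipschitz constant in this bound is optimal.

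## 1 Introduction and Overview

### 1.1 Background and Motivation

Chan et al. (2022) proposed that a deep network should learn a *linear discriminative representation* (LDR), in which features lie on a sphere and different classes occupy orthogonal subspaces. When they also require every shift of a signal to land in the same subspace, their ReduNet becomes a multi-channel convolutional network.

**The trade-off between invariance and sparsity.** Their Section 4.2 observes that the shifts of one signal typically span the whole signal space, so linear lifting cannot separate the classes. Their remedy is to assume that each class consists of *sparse* superpositions of shifted atoms, and to apply a nonlinear lifting with many channels. Their concluding section asks for a theory of this trade-off that determines the width and depth needed.

Counting the dimension of the data does not answer this question. A nonlinear map can collapse a whole class to a point, so $C$ channels of length $N$ appear to have room for $CN$ classes. We therefore ask:

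1. *Does the trade-off constrain every equivariant network, and how many channels does it cost?*
2. *What is the cost when sparsity is not assumed?*

The answers come from topology. Continuity and equivariance together prevent a class from collapsing, unless its subspace contains certain scarce frequencies.

### 1.2 Related Work

**Optimal features for rate reduction.** Yu et al. (2020) and Wang et al. (2024) characterize maximizers of rank-constrained and regularized rate reduction. They treat finitely many features as free variables. *Here the features must come from a continuous equivariant map on entire classes.*

**Capacity of invariant models.** Farrell et al. (2022) show that the capacity of an invariant linear readout on single orbits is governed by the dimension of the fixed subspace. Dirksen et al. (2026) study memorization by invariant convolutional networks. Häberle and Bölcskei (2026) study the separation capacity of scattering networks, including on sparse signals. Dym et al. (2024) prove topological obstructions to continuous canonicalization. *We count the classes that fit into independent subspaces, and we know of no earlier architecture-independent bound on this number in terms of sparsity.*

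**Equivariant maps to spheres.** Our obstructions use the Borsuk–Ulam theorems of Dold (1983) and Crabb (2022), and the character theory of Hopkins, Kuhn and Ravenel (2000). Our construction for aperiodic classes uses equivariant self-maps of degree zero. This idea goes back to Conner and Floyd; see Bartsch (1993) and Avvakumov, Karasev and Skopenkov (2019). The closest result is that of Avvakumov and Kudrya (2019). It implies the case $C=1$, $k=2$ of Theorem 4(a), namely that $N$ is neither a prime power nor twice one. *We solve the associated packing problem for every number of classes and channels.*

## 2 Invariant Linear Discriminative Representations

Let $G$ be a finite abelian group of shifts, of order $N\ge2$. The main cases are $\mathbb Z_N$ (1D) and $\mathbb Z_{n_1}\times\mathbb Z_{n_2}$ (2D). The feature space is $F_C=(\mathbb R^G)^C$, on which $G$ shifts all channels together. Inputs may have any finite number of channels.

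For an invariant subspace $V$, we write $S(V)$ for its unit sphere, $\Pi_V$ for the orthogonal projection onto it, and $V^H$ for the vectors fixed by a subgroup $H$. A *$G$-map* is a continuous equivariant map.

**Definition.** An *invariant LDR of width $C$* for shift-invariant classes $\mathcal M^1,\dots,\mathcal M^k$ is a $G$-map $f:\bigcup_j\mathcal M^j\to S(F_C)$ such that the subspaces $V_j=\operatorname{span}f(\mathcal M^j)$ are linearly independent.

Our lower bounds on width need only independence, while our constructions give orthogonal subspaces. We do not require $f$ to be injective. A convolutional ReduNet of any depth is a $G$-map wherever its normalizations are defined, so the lower bounds apply to it.

**Sparse classes.** In the generative model of Chan et al., class $j$ has finitely many atoms $d^j_c$, and

$$\mathcal M^j=\Big\{\sum_c d_c^j\circledast z_c\;:\;1\le\|z\|_0\le s\Big\}.$$

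The dictionary is *identifiable* if the atoms of all classes together annihilate no nonzero $2s$-sparse code. This holds, for example, if each atom is a spike in its own input channel.

For $1\le s\le N$, define the model class

$$X_s=\{z\in\mathbb R^G: z\ge0,\ \|z\|_1=1,\ \|z\|_0\le s\}.$$

The *capacity* $K_s$ is the largest $k$ for which $F_C$ contains independent invariant subspaces $V_1,\dots,V_k$ with $G$-maps $X_s\to S(V_j)$.

The map $z\mapsto d_1^j\circledast z$ sends $X_s$ equivariantly into $\mathcal M^j$. So an invariant LDR requires $k\le K_s$, for every dictionary.

Conversely, an identifiable dictionary is bounded below on $2s$-sparse codes. The code and the class label are then continuous functions of the signal, and $x\mapsto\sum_c|z_c|/\|z\|_1$ is a $G$-map $\mathcal M^j\to X_s$. Thus *for identifiable dictionaries, an invariant LDR of width $C$ exists if and only if $k\le K_s$.*

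## 3 The Trade-off between Width and Sparsity

**Theorem 1 (Capacity for 1D signals).** *Let $G=\mathbb Z_N$ and $1\le s\le N$. Then*

$$C\Big(\Big\lfloor \frac N{2s}\Big\rfloor+1\Big)\;\le\;K_s\;\le\;C\Big(\frac{3N}{2s}+1\Big).\tag{1}$$

*Moreover:*

*(a) If $s$ divides $N$, the left inequality is an equality.*

*(b) If $N$ is an odd prime and $s<N$, then*

$$K_s=C+\left\lfloor \frac{C(N-1)}{2\lceil s/2\rceil}\right\rfloor.$$

*(c) If $N=p_1p_2$ for odd primes $p_1<p_2$, and $s=p_1-1$, then $K_s\ge C\big(p_2+(p_1-1)/2\big)$.*

The proof is in Appendix B. As $s$ and $N/s$ grow, the ratio $sK_s/(CN)$ tends to $1/2$ in case (a) and to $1$ in case (b). It tends to $3/2$ in case (c) with consecutive primes. Hence neither leading constant in (1) can be improved.

**The role of each hypothesis.** Without equivariance, $CN$ classes fit. Without continuity, for an odd prime $N$ and $s<N$, one can assign features orbit by orbit and fit $C(N+1)/2$ classes. The loss of a factor $s$ therefore needs both hypotheses.

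The same law holds for images up to a logarithm, and the obstruction survives approximate orthogonality.

**Theorem 2 (Capacity for 2D signals).** *For $G=\mathbb Z_{n_1}\times\mathbb Z_{n_2}$ and $1\le s\le N$,*

$$\Big\lfloor\frac{CN}{32\,s\ln(2s^2)}\Big\rfloor\le K_s\le C\Big(\frac{3N}{2s}+2\Big).$$

**Proposition 3 (Incoherent subspaces).** *Let $s<N$. Suppose that invariant subspaces $V_1,\dots,V_k\subset F_C$, not necessarily independent, admit $G$-maps $X_s\to S(V_j)$. If $\|\Pi_{V_i}\Pi_{V_j}\|\le\gamma$ for all $i\ne j$, then*

$$\gamma^2\ge\frac{s}{3CN}-\frac1k.$$

## 4 The Exact Width without Sparsity

If every class contains a constant signal, every $V_j$ contains a constant feature, and $C\ge k$. To exclude obstructions of this kind, call a class *aperiodic* if no nonzero shift fixes any of its signals. We place no other restriction on its geometry beyond compactness.

**Theorem 4 (Width for aperiodic classes).** *Let $G$ be a finite abelian group of order $N\ge2$, and let $q$ be the largest prime power dividing $N$.*

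*(a) If $C\ge 2kq/(N+q)$, then any $k$ pairwise disjoint, compact, shift-invariant, aperiodic classes have an invariant LDR of width $C$.*

*(b) There is $m=m(G,C)$ such that, if $C<2kq/(N+q)$, the classes*

$$\mathcal M^j=\Big\{\sum_{c=1}^m\lambda_c\,(g_c\cdot d_c^j):\ g_c\in G,\ \lambda_c\ge0,\ \sum_c\lambda_c=1\Big\}$$

*have no invariant LDR of width $C$, for any choice of atoms.*

A signal in (b) consists of $m$ motifs, each used at most once and placed anywhere. For a dictionary that is identifiable at sparsity $m$, these classes satisfy the hypotheses of (a). So the worst-case width is exactly $\lceil 2kq/(N+q)\rceil$. The hard instances may need many input channels.

| Grid | $q$ | Classes that always fit | Worst-case width for $k=1000$ |
|---|---|---|---|
| $32\times32$ | $1024$ | $C$ | $1000$ |
| $200$ | $25$ | $\lfloor 9C/2\rfloor$ | $223$ |
| $28\times28$ | $49$ | $\lfloor 17C/2\rfloor$ | $118$ |
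| $30\times30$ | $25$ | $\lfloor 37C/2\rfloor$ | $55$ |

When $N$ is a prime power, nothing improves in the worst case on giving each class its own channel. The proof is in Appendix C.

## 5 Random Signals and the Role of Depth

The results above concern every signal in a class. We now show that, for Lipschitz networks, the obstruction also affects a positive fraction of signals.

Let $\mu_s$ be the law on $X_s$ with a uniformly random support of size $s$ and independent uniform amplitudes in $[0,1]$, normalized to sum to one. Let $f^j:X_s\to S(F_C)$ send a code of class $j$ to its feature. Assume each $f^j$ is equivariant and $L$-Lipschitz from $\ell_1$ to $\ell_2$, with $L\ge1$. For independent invariant target subspaces $V_1,\dots,V_k$, put

$$\mathrm{err}=\max_j\ \mu_s\big\{z:\|\Pi_{V_j}f^j(z)\|_2\le 1/2\big\}.$$

This is the probability, in the worst class, that a feature lies at least $60^\circ$ from its subspace.

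**Theorem 5 (Error of narrow networks).** *Let $G=\mathbb Z_N$ and $s<N$.*

*(a) Let $q=p^a$ be the largest prime power dividing $N$, and let $k_0=C(\lfloor N/2q\rfloor+1)$. If $k>k_0$ and $d=\lfloor aCN/(k-k_0)\rfloor<s$, then*

$$\mathrm{err}\ge(64N^3L)^{-d}.\tag{2}$$

*(b) If $N$ is an odd prime and $k>K_s$, then (2) holds with $d=2\big\lfloor \frac{C(N-1)}{2(k-C)}\big\rfloor$. For fixed $N,s,C,k$, suitable maps and subspaces achieve $\mathrm{err}=O(L^{-d})$.*

Suppose that $f^j$ is a composition of $D$ maps, each $\Lambda$-Lipschitz with $\Lambda\ge1$. Under the hypotheses of (a), reaching error $\delta$ requires

$$C\big(D\ln\Lambda+\ln(64N^3)\big)\ \ge\ \frac{k-k_0}{aN}\,\ln\frac1\delta.$$

In this regime the error is never zero, and the product of width and depth limits how small it can be. The proof is in Appendix D.

## 6 Conclusions and Discussions

The trade-off observed by Chan et al. constrains every continuous equivariant network. For identifiable 1D sparse classes, the necessary and sufficient width is of order $1+ks/N$. For arbitrary compact aperiodic classes, it is set by the largest prime power dividing the grid size.

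Our constructions show what continuous maps can achieve. We do not claim that the forward construction of ReduNet finds these maps. We also leave open whether the logarithm in Theorem 2 is needed, and how small $m$ can be in Theorem 4(b).

## Appendix A. Equivariant Maps to Spheres

### A.1 Preliminaries

Let $J_m$ be the $m$-fold join of $G$. Its points are formal convex combinations $\sum_{c=1}^m\lambda_cg_c$, with $g_c$ ignored when $\lambda_c=0$. It is a free $G$-complex of dimension $m-1$, and it is $(m-2)$-connected.

The space $X_s$ is a $G$-complex after barycentric subdivision. For a subgroup $H$, put $t=\lfloor s/|H|\rfloor$. The fixed set $X_s^H$ is the $(t-1)$-skeleton of the simplex on $G/H$. It is empty if $t=0$ and $(t-2)$-connected otherwise.

We use three published results.

**Fact A (Dold, 1983).** For a nontrivial finite group $P$, there is no $P$-map from an $r$-connected free $P$-complex to a free $P$-complex of dimension at most $r$.

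**Fact B (Crabb, 2022, Theorem 1.1 and Remark 1.2).** Let $P$ be a cyclic $p$-group, let $W$ be a sum of nontrivial complex characters $\chi_i$, and put $w=2\sum_i|\ker\chi_i|$. There is no $P$-map from a finite free $(w-1)$-connected $P$-complex to $S(W)$.

**Fact C (Hopkins, Kuhn and Ravenel, 2000, Section 6).** Let $P$ be an abelian $p$-group of rank $r$, and let $E$ be Morava $E$-theory of height $r$ over a finite field of characteristic $p$. There is a homomorphism from $E^*(BP)$ to a nonzero ring that sends the Euler class of every nontrivial character to a unit. It is their character map, evaluated at a surjection $\mathbb Z_p^r\to P$ from the $p$-adic lattice.

We also use two elementary observations about independent invariant subspaces $V_j\subset F_C$.

First, the subspaces $V_j^H$ are independent and invariant in $F_C^H\cong(\mathbb R^{G/H})^C$. This space has $C(N/|H|+b)/2$ irreducible summands, where $b$ counts the real characters of $G/H$. Hence

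$$\#\{j:V_j^H\ne0\}\le C\Big(\frac N{2|H|}+\nu\Big),\tag{3}$$

with $\nu=1$ in 1D and $\nu=2$ in 2D. In 1D the number of summands is exactly $C(\lfloor N/2|H|\rfloor+1)$.

Second, if $V_j^H=0$ then $V_j\perp F_C^H$. Indeed, averaging over $H$ is the projection onto $F_C^H$, and it preserves $V_j$.

### A.2 Two Ways to Construct Maps

**Lemma 6.** *If $\dim V^H\ge\lfloor s/|H|\rfloor$ for every subgroup $H$, then there is a $G$-map $X_s\to S(V)$.*

*Proof.* Build the map over orbits of cells in order of dimension. A cell with stabilizer $H$ has dimension at most $\lfloor s/|H|\rfloor-1\le\dim S(V^H)$. Its boundary map into $S(V^H)$ therefore extends over the cell. Extend to the rest of the orbit by equivariance. ∎

A *plane of order $u$* is an invariant subspace, isometric to $\mathbb C$, on which each group element acts as $z\mapsto\zeta z$ or $z\mapsto\zeta\bar z$ with $\zeta^u=1$. A non-real character of order $u$ gives such a plane. Two orthogonal invariant lines together give a plane of order $2$.

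**Lemma 7.** *Let $V$ be an orthogonal sum of planes whose orders $u_1,\dots,u_r$ have greatest common divisor $1$. Then every finite free $G$-complex has a $G$-map to $S(V)$.*

*Proof.* Choose integers $a_i\equiv1\pmod{u_i}$ with $\sum_i(a_i-1)=-1$. Put $z^{[a]}=|z|(z/|z|)^a$, with $0^{[a]}=0$. The map $z\mapsto z^{[a_i]}$ is equivariant on the $i$-th plane.

Let $\lambda(t)=(4t-3)_+$. Define $\phi:S(V)\to S(V)$ by making the replacements

$$z_i\ \longmapsto\ (1-\lambda(|z_i|))\,z_i+\lambda(|z_i|)\,z_i^{[a_i]}$$

and normalizing. At most one coordinate changes, because the closed sets $U_i=\{|z_i|\ge3/4\}$ are disjoint. If the changed coordinate has modulus $1$, it stays nonzero. Otherwise some other coordinate is nonzero and unchanged. So $\phi$ is a well-defined $G$-map.

Let $\phi_i$ make only the $i$-th replacement. Deforming $\lambda$ linearly to the constant $1$ shows that $\deg\phi_i=a_i$. Take a fundamental cycle $c$ so fine that no simplex meets two of the sets $U_i$. Then $\phi_\#c-c=\sum_i(\phi_{i\#}c-c)$, and so

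$$\deg\phi=1+\sum_i(a_i-1)=0.$$

By Hopf's theorem, $\phi$ is null-homotopic as an ordinary map.

Now suppose a $G$-map $\psi$ is defined on a skeleton of the complex. The map $\phi\circ\psi$ is null-homotopic on the boundary of every cell of the next dimension. Extend it over one cell in each orbit, and then by equivariance, which is possible because the action is free. Induction on the dimension completes the proof. ∎

## Appendix B. Proofs for Sparse Classes

If $s=N$, then $X_s$ contains a constant signal and $K_s=C$. All claims hold in this case, so assume $s<N$.

Let $H$ be a subgroup of the largest possible order $h\le s$, and put $t=\lfloor s/h\rfloor$. Choose a subgroup $H'$ containing $H$ with prime index $p$. By maximality $ph>s$, and so $p>t$.

**Lemma 8.** *If there is a $G$-map $X_s\to S(V)$, then $V^H\ne0$. If also $V^{H'}=0$, then $\dim V^H\ge t$, and this dimension is even when $p$ is odd.*

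*Proof.* The map sends the nonempty set $X_s^H$ into $S(V^H)$. The group $H'/H$ acts freely on $X_s^H$, since $t<p$. If $V^{H'}=0$, it also acts freely on $S(V^H)$, and Fact A gives $\dim S(V^H)\ge t-1$. For odd $p$, every nontrivial real irreducible representation of $H'/H$ has dimension two. ∎

### B.1 Upper Bounds in Theorems 1 and 2

Lemma 8 and (3) give $K_s\le C(N/2h+\nu)$. If $t\le2$, then $s<3h$, which gives the claimed bound. If $G=\mathbb Z_N$ and $s\mid N$, then $h=s$, and the exact count of summands gives the upper bound in Theorem 1(a).

Now let $t\ge3$. Then $p$ is odd, and $t'=2\lceil t/2\rceil$ satisfies $t'+1\le p$. By (3), at most $C(N/2ph+\nu)$ classes have $V_j^{H'}\ne0$.

For each remaining class, $V_j^H$ has dimension at least $t'$. These subspaces are independent and lie in $F_C^H\cap(F_C^{H'})^\perp$, which has dimension $(CN/h)(1-1/p)$. Therefore

$$K_s-C\nu\ \le\ \frac{CN}h\Big[\frac1{t'}+\frac1p\Big(\frac12-\frac1{t'}\Big)\Big]\ \le\ \frac{CN}h\cdot\frac3{2(t'+1)}\ \le\ \frac{3CN}{2s}.$$

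The last step uses $s<(t+1)h$.

If $N$ is an odd prime, then $H=\{0\}$ and $H'=G$. At most $C$ subspaces contain a nonzero constant vector. The others have dimension at least $2\lceil s/2\rceil$ and lie in a space of dimension $C(N-1)$. This gives the upper bound in Theorem 1(b).

### B.2 Constructions for Theorem 1

In each construction, $C$ classes are sent to constant unit vectors, one per channel.

*The left side of (1).* In each channel, take the frequency bands $\pm\{(b-1)s+1,\dots,bs\}$ for $1\le b\le\lfloor N/2s\rfloor$. They give orthogonal invariant subspaces. By the Vandermonde determinant, a nonzero $s$-sparse vector cannot have $s$ consecutive zero Fourier coefficients. So projecting onto a band and normalizing is a $G$-map on $X_s$.

*Part (b).* Divide the $C(N-1)/2$ frequency planes into groups of $\lceil s/2\rceil$, and apply Lemma 6.

*Part (c).* A stabilizer in $X_s$ has order at most $s<p_1$, so $X_s$ is free. Pair each of the $C(p_1-1)/2$ planes of order $p_1$ with its own plane of order $p_2$. By Lemma 7, each pair holds one class.

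The characters of order $N$ give $C(p_1-1)(p_2-1)/2$ further planes. In groups of $s/2$, they hold $C(p_2-1)$ classes by Lemma 6. Adding the $C$ constant classes gives the stated total. ∎

### B.3 Construction for Theorem 2

Suppose $CN\ge32ks\ln(2s^2)$. Split $F_C$ into orthogonal irreducible summands, and give each one of $2k$ colors, independently and uniformly.

A subgroup of order $h\le s$ fixes at least $CN/2h$ summands. The expected number of these with a given color is at least $8(s/h)\ln(2s^2)$. By the Chernoff bound, the actual number is below $s/h$ with probability at most $1/(2s^2)$.

By duality, the number of subgroups of order at most $s$ is at most the number of sublattices of $\mathbb Z^2$ of index at most $s$. That number is $\sum_{i\le s}i\lfloor s/i\rfloor\le s^2$. So each color satisfies the hypothesis of Lemma 6 with probability at least $1/2$, and some coloring has $k$ such colors. ∎

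### B.4 Proof of Proposition 3

Consider at most $k$ subspaces of $\mathbb R^M$ with pairwise coherence at most $\gamma$ and total dimension $R$. The sum $A$ of their projections has $\operatorname{tr}A=R$ and $\operatorname{tr}A^2\le R(1+k\gamma^2)$. Cauchy–Schwarz gives $R\le M(1+k\gamma^2)$.

Apply this first to the nonzero subspaces $V_j^{H'}$, and then to the subspaces $V_j^H$ of the remaining classes. By Lemma 8,

$$k\le\Big(\frac{CN}{ph}+\frac{CN}{th}\Big)(1+k\gamma^2)\le\frac{3CN}s(1+k\gamma^2),$$

because $ph>s$ and $th>s/2$. Rearranging gives the claim. ∎

## Appendix C. Proof of Theorem 4

The condition $C\ge2kq/(N+q)$ is equivalent to $k\le C+\lfloor C(N/q-1)/2\rfloor$.

### C.1 Sufficiency

A compact aperiodic class is covered by the translates of finitely many open sets, each disjoint from its own nontrivial translates. An invariant partition of unity then gives a $G$-map from the class to some $J_m$.

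Send $C$ classes to constant vectors. By Lemma 7, it remains to arrange the nonconstant part of $F_C$ into $\lfloor C(N/q-1)/2\rfloor$ disjoint groups of planes, each with orders of greatest common divisor $1$. The maps on the separate classes then combine continuously, since the classes are disjoint and compact.

*Reduction to cyclic groups.* Let $q_p$ be the largest power of $p$ dividing $N$. For a nonempty set $T$ of primes, exactly $\prod_{p\in T}(q_p-1)$ characters have an order whose set of prime divisors is $T$. After pairing up real characters, they give $\lfloor\frac C2\prod_{p\in T}(q_p-1)\rfloor$ orthogonal planes in $F_C$.

These counts depend only on $N$ and $C$, and the condition on a group of planes depends only on the sets $T$. So it suffices to treat $G=\mathbb Z_N$.

*The cyclic case.* Frequency $\ell$ has order $N/\gcd(\ell,N)$, which is prime to $p$ when $q_p\mid\ell$. Any $q$ consecutive frequencies include a multiple of each $q_p$. Their orders therefore have greatest common divisor $1$.

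Use the blocks $\{(b-1)q+1,\dots,bq\}\subset[1,N/2]$ in every channel. If $N/q$ is odd, this gives $C(N/q-1)/2$ groups.

If $N/q$ is even, the last block of each channel ends at frequency $N/2$, which is only a line. Merge these last blocks in pairs. This gives

$$C(N/2q-1)+\lfloor C/2\rfloor=\lfloor C(N/q-1)/2\rfloor$$

groups, as required. ∎

### C.2 Necessity

**Lemma 9.** *Let $P$ be a nontrivial Sylow $p$-subgroup of $G$. If there are $G$-maps $J_m\to S(V)$ for all $m$, then $V^G\ne0$ or $\dim V^P\ge2$.*

*Proof.* Let $E$ be as in Fact C, and let $W$ be any complex representation with $W^P=0$. Its Euler class $e(W)$ is a product of Euler classes of nontrivial characters of $P$. So $e(W)^2\ne0$ in $E^*(BP)$.

The finite complexes $J_m/P$ exhaust a model of $BP$. Their cohomology groups are finitely generated over the profinite ring $E^0$, and so are compact. The $\lim^1$ term in the Milnor sequence therefore vanishes. Consequently

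$$e(W)^2\ne0\ \text{ in }E^*(J_m/P)\ \text{ for some }m.\tag{4}$$

*Case 1: $V^P=0$.* Take $W=V\otimes\mathbb C$. A map $J_m\to S(V)\subset S(W)$ gives a nowhere-zero section of the associated bundle over $J_m/P$. Its Euler class vanishes, contradicting (4).

*Case 2: $V^P$ is a line on which some $g\in G$ acts by $-1$.* Then $|G/P|$ is even, so $p$ is odd. Write $V=V^P\oplus W$. We have $W\ne0$, because $J_2$ is connected. Every character in $W$ has order divisible by $p$, so $W$ has a $G$-invariant complex structure.

Take $m$ as in (4), and a $G$-map $(v,w):J_{m+1}\to S(\mathbb R\oplus W)$. Over $Y=J_{m+1}/P$, the component $w$ is a section of the bundle associated with $W$. Its zero set is the disjoint union of the closed sets $Z_\pm=\{v=\pm1\}$.

Pulling back the Thom class by $w$ gives an element of

$$E^*\big(Y,Y\setminus(Z_+\cup Z_-)\big)\cong E^*(Y,Y\setminus Z_+)\oplus E^*(Y,Y\setminus Z_-).$$

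Let $e_\pm\in E^*(Y)$ be the images of its two components. Then $e(W)=e_++e_-$. Also $e_+e_-=0$, because the open sets $Y\setminus Z_\pm$ cover $Y$.

The element $g$ acts complex-linearly on the bundle, preserves the section $w$, and exchanges $Z_+$ and $Z_-$. Hence $g^*e_+=e_-$.

Let $\iota:J_m\to J_{m+1}$ be the inclusion. The maps $\iota$ and $g\iota$ are $P$-equivariantly homotopic, since $J_m$ is free of dimension $m-1$ and $J_{m+1}$ is $(m-1)$-connected. So $\iota^*e_+=\iota^*e_-$, and

$$\iota^*e(W)^2=4\,\iota^*(e_+e_-)=0.$$

This again contradicts (4). ∎

The space $F_C$ has finitely many isomorphism types of invariant subspaces. So there is one $m=m(G,C)$ such that every $V\subset F_C$ with a $G$-map $J_m\to S(V)$ satisfies the conclusion of Lemma 9.

Each class in Theorem 4(b) is an equivariant image of $J_m$. Suppose an invariant LDR exists, and take $P$ of order $q$. At most $C$ of the subspaces have $V_j^G\ne0$, and these have $\dim V_j^P\ge1$. All others have $\dim V_j^P\ge2$. Independence gives

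$$2k-C\le\dim F_C^P=CN/q,$$

that is, $C\ge2kq/(N+q)$. ∎

## Appendix D. Proof of Theorem 5

The next lemma turns a forced zero into a probability bound. It averages over random copies of a join, in the spirit of Crofton's formula.

**Lemma 10.** *Let $1\le d<s<N$, and suppose there is no $G$-map $J_{d+1}\to S(V)$. Then every equivariant $L$-Lipschitz map $\varphi:X_s\to V$ with $L\ge1$ satisfies*

$$\mu_s\{\|\varphi\|_2\le1/2\}\ge(64N^3L)^{-d}.$$

*Proof.* **Sampling by thresholding.** For $y\in[0,1]^G$, let $Ty=(y-y_{(s+1)})_+$, where $y_{(s+1)}$ is the $(s+1)$-th largest entry. Put $r(y)=\|Ty\|_\infty$ and, when $r(y)>0$, $z(y)=Ty/\|Ty\|_1\in X_s$. The map $T$ is equivariant and $2$-Lipschitz in $\ell_\infty$.

Let $y$ be uniform. Given $y_{(s+1)}$ and the support of $Ty$, the nonzero entries of $Ty$ are independent and uniform on $[0,1-y_{(s+1)}]$. Hence $z(y)$ has law $\mu_s$ and is independent of $r(y)$. As a sum of $s$ uniform spacings, $r(y)$ has law $\mathrm{Beta}(s,N+1-s)$. So

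$$\mathbb E\,r^{-d}=\prod_{i=1}^d\frac{N+1-i}{s-i}\le\frac{N^d}{d!}.\tag{5}$$

**A random copy of the join.** Rescale the weights of $J_{d+1}$ to $t\in[0,1]^{d+1}$ with $\max_it_i=1$. Then $J_{d+1}$ is a union of $(d+1)N^{d+1}$ unit $d$-cubes, which $G$ permutes freely. Give each cube Lebesgue measure.

Draw $\xi_0,\dots,\xi_d$ independently and uniformly from $[0,2]^G$, and set

$$y(t,g)=\operatorname{dist}\Big(\sum_i t_i\,(g_i\cdot\xi_i),\ 2\mathbb Z\Big)\quad\text{entrywise.}$$

This is a $G$-map on $J_{d+1}$, and on each cube it is $2$-Lipschitz from $\ell_1$ to $\ell_\infty$. At each fixed $(t,g)$ its value is uniform on $[0,1]^G$, because some $t_i$ equals $1$.

By (5), $\int r(y(t,g))^{-d}$ is almost surely finite. A zero of the Lipschitz function $r\circ y$ on a $d$-cube would make this integral diverge. So almost surely $\varphi\circ z\circ y$ is a $G$-map on all of $J_{d+1}$. By hypothesis it has a zero. Let $r_0>0$ be the value of $r$ there.

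**A neighborhood of the zero.** In a cube containing the zero, take the $\ell_1$-ball about it of radius $\eta=r_0/(16NL)$. Its volume within the cube is at least $\eta^d/d!$.

On this ball, $Ty$ moves by at most $4\eta$ in $\ell_\infty$. Hence $r\le2r_0$, and $z$ moves by at most $8N\eta/r_0=1/(2L)$ in $\ell_1$. Thus $\|\varphi\|_2\le1/2$ on the ball. Counting its $N$ translates gives

$$\int_{J_{d+1}}\mathbf 1\{\|\varphi\|_2\le1/2\}\,r^{-d}\ \ge\ \frac{N}{d!\,(32NL)^d}.$$

Take expectations, using (5) and the independence of $z$ and $r$. This yields

$$\mu_s\{\|\varphi\|_2\le1/2\}\ge\frac{(32N^3L)^{-d}}{d+1}.$$

Since $d+1\le2^d$, the lemma follows. ∎

**Lower bounds.** If some $V_j=0$, then $\mathrm{err}=1$. Otherwise we find a class to which Lemma 10 applies with $\varphi=\Pi_{V_j}f^j$.

For (a), let $P$ be the subgroup of order $q$. At least $k-k_0$ subspaces have $V_j^P=0$. Give an irreducible summand of frequency $\ell\in[1,N/2]$, with $q\nmid\ell$, the weight $2\gcd(\ell,q)$. This is twice the order of its kernel in $P$. The total weight in $F_C$ is at most

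$$2C\sum_{i=0}^{a-1}p^i\cdot\frac N{2p^i}=aCN.$$

So one of these subspaces has weight at most $d$. Complexify its one-dimensional summands, if any. Fact B then excludes a $G$-map $J_{d+1}\to S(V_j)$.

For (b), at least $k-C$ subspaces have $V_j^G=0$. Their dimensions are even and sum to at most $C(N-1)$, so one has dimension at most $d$. Fact A excludes a $G$-map from $J_{d+1}$ to its sphere. Finally, $k>K_s$ and Theorem 1(b) give $d\le2\lceil s/2\rceil-2<s$.

**Upper bound in (b).** The case $d=0$ is trivial. Otherwise, send $C$ classes to constant vectors. List the frequency planes channel by channel, in order of frequency, and give each other class $d/2$ consecutive planes. Since $d<N-1$, the frequencies given to one class are distinct.

Let $A:\mathbb R^G\to V_j$ extract these frequency components. Let $e$ be a constant unit vector, put $\theta=4/L$, and let $f^j(z)$ be the normalization of

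$$Az+(\theta-\|Az\|_2)_+\,e.$$

This vector is $2$-Lipschitz in $z$ and has norm at least $\theta/2$. So $f^j$ is equivariant and $L$-Lipschitz, and $f^j(z)\in V_j$ whenever $\|Az\|_2\ge\theta$.

By Chebotarëv's theorem, every minor of the Fourier matrix of prime order is nonzero (see Tao, 2005). Hence $A$ maps the span of any $d$ coordinates isomorphically onto $V_j$.

Write $z=u/\|u\|_1$, where $u$ holds the raw amplitudes. Then $\|Az\|_2<\theta$ implies $\|Au\|_2<s\theta$. Conditioning on the support and on all but $d$ amplitudes shows that this event has probability $O(\theta^d)=O(L^{-d})$. ∎

## References

- S. Avvakumov, R. Karasev and A. Skopenkov. Stronger counterexamples to the topological Tverberg conjecture. arXiv:1908.08731, 2019.
- S. Avvakumov and S. Kudrya. Vanishing of all equivariant obstructions and the mapping degree. arXiv:1910.12628, 2019.
- T. Bartsch. *Topological Methods for Variational Problems with Symmetries*. Lecture Notes in Mathematics 1560, Springer, 1993.
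- K. H. R. Chan, Y. Yu, C. You, H. Qi, J. Wright and Y. Ma. ReduNet: A white-box deep network from the principle of maximizing rate reduction. *JMLR*, 2022. arXiv:2105.10446.
- M. C. Crabb. A Borsuk–Ulam theorem for cyclic $p$-groups. arXiv:2211.08087, 2022.
- S. Dirksen, P. Finke and P. Geuchen. Memorization capacity of invariant convolutional neural nets. arXiv:2610.38938, 2026.
- A. Dold. Simple proofs of some Borsuk–Ulam results. *Contemporary Mathematics* 19, 1983.
- N. Dym, H. Lawrence and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
- M. Farrell, B. Bordelon, S. Trivedi and C. Pehlevan. Capacity of group-invariant linear readouts from equivariant representations. *ICLR*, 2022. arXiv:2110.07472.
- K. Häberle and H. Bölcskei. Separation capacity of scattering networks on low-dimensional datasets. arXiv:2607.06048, 2026.
- M. J. Hopkins, N. J. Kuhn and D. C. Ravenel. Generalized group characters and complex oriented cohomology theories. *Journal of the AMS* 13, 2000.
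- T. Tao. An uncertainty principle for cyclic groups of prime order. *Mathematical Research Letters* 12, 2005.
- P. Wang, H. Liu, D. Pai, Y. Yu, Z. Zhu, Q. Qu and Y. Ma. A global geometric analysis of maximal coding rate reduction. *ICML*, 2024. arXiv:2406.01909.
- Y. Yu, K. H. R. Chan, C. You, C. Song and Y. Ma. Learning diverse and discriminative representations via the principle of maximal coding rate reduction. *NeurIPS*, 2020.
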